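# THE LARGEST MAXISET INVARIANT UNDER CHANGES OF VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the white noise model on the $d$-dimensional torus, the $\mathbb L_2$ loss, and rates $\alpha_n$ with $\sum_{k\le n}\alpha_k=O(n\alpha_n)$, such as $n^{-\beta}$ for $0<\beta<1$. Among the sets of functions that are invariant under $C^1$ diffeomorphisms and on which some procedure attains the rate, there is a largest one. We describe it and show that one model selection estimator, the penalized dyadic histogram, attains it for all these rates. The proof determines up to constants, for every square integrable function, the trade-off between accuracy and metric entropy on the set of its small deformations. For smoother diffeomorphisms there is no largest set at the usual polynomial rates. We also give an analogue for bounded functions in one-dimensional regression, with the worst design, the empirical loss, and procedures that use only the ordered responses.

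## 1. Introduction

The maxiset of a procedure collects all the functions that it estimates at a prescribed rate. Since [Cohen et al., 2001b] and [Kerkyacharian and Picard, 2002], inclusions between maxisets have been used to rank methods that minimax theory cannot separate. For model selection this was undertaken in [Autin et al., preprint] and [Autin et al., 2010]. The maxisets found there are approximation spaces, and they grow when nested models are replaced by richer collections. One would like to know where these improvements stop.

Without a restriction they never stop, because each function lies in the maxiset of the estimator that always returns it. Ideal maxisets have therefore been sought within families of shrinkage or thresholding rules in a given wavelet basis; see [Autin et al., 2006], [Autin, 2008] and [Autin et al., 2011]. Such results say nothing about methods built on other principles.

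We start instead from two remarks in [Autin et al., preprint]: a maxiset ought not to depend on how the function is sampled, and warped bases might lead to better maxisets. A change of design and a warping of the basis are both changes of variables. We therefore allow *all* procedures, but retain only the part of each maxiset that survives $C^1$ changes of variables. Hölder and Besov spaces of smoothness below one, and the space of functions of bounded variation, have this invariance.

Our results in the white noise model on the torus, for the $\mathbb L_2$ loss, are the following.

- Take any $s\in\mathbb L_2$, and an oracle who knows $s$ up to a small $C^1$ deformation. At sample size $n$, the risk of the penalized dyadic histogram is at most a constant times the oracle's minimax risk *averaged over the sample sizes below $n$*, plus a term of order $1/n$. The constant depends only on the dimension and on the size of the deformations (Theorem 4.2).
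- For each rate with $\sum_{k\le n}\alpha_k=O(n\alpha_n)$, this estimator has the largest invariant maxiset among all procedures. That set is described by a variable bandwidth functional, with no logarithmic loss (Theorem 4.3).
- The regularity $C^1$ is critical. For $C^\kappa$ diffeomorphisms with $\kappa>1$, there is no largest invariant maxiset at the rates $n^{-2\gamma/(2\gamma+d)}$, $0<\gamma\le\kappa$ (Theorem 4.5).

The estimator is classical ([Engel, 1994], [Donoho, 1997]), and its risk bound comes from [Birgé and Massart, 2001]. Ideal variable bandwidths are studied in [Lepski et al., 1997]. Bounding entropy from above by adaptive partitions goes back to [Birman and Solomyak, 1967] and [Cohen et al., 2001a]. Our main contribution is the opposite bound for the deformations of a *single arbitrary function* (Theorem 3.1).

Deformations of a known template are a standard image model [Amit et al., 1991]. Benchmarks attached to an individual parameter appear in [Cai and Low, 2015] for convex functions. They also appear in [Orlitsky and Suresh, 2015], where the oracle knows a distribution up to relabelling.

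Section 2 contains the definitions and the upper bound on the risk. Section 3 proves the entropy theorem, and Section 4 derives the maxiset results. Section 5 treats regression with an arbitrary design.

## 2. Maxisets and changes of variables

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, with the distance $|x-y|$ induced by the supremum norm. The open ball $B(x,r)$, $r\le1/2$, is a cube of side $2r$. We write $\|\cdot\|$ for the norm of $\mathbb L_2=\mathbb L_2(\mathbb T)$ and observe

$$dY_x=s(x)\,dx+\frac1{\sqrt n}\,dW_x,\qquad x\in\mathbb T. \tag{2.1}$$

The maxiset of a procedure $\tilde s=(\tilde s_n)$ and its *invariant maxiset* are

$$MS(\tilde s,\alpha_n)=\Big\{s\in\mathbb L_2:\ \sup_n\alpha_n^{-1}\,\mathbb E_s\|\tilde s_n-s\|^2<\infty\Big\},$$

$$MS^\circ(\tilde s,\alpha_n)=\big\{s:\ s\circ\phi\in MS(\tilde s,\alpha_n)\text{ for every }C^1\text{ diffeomorphism }\phi\text{ of }\mathbb T\big\}.$$

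The second set is the largest invariant subset of the first. A positive sequence $(\alpha_n)$ is *admissible* if $\sum_{k\le n}\alpha_k=O(n\alpha_n)$. This holds for $n^{-\beta}(\log en)^{b}$ with $0<\beta<1$ and $b\in\mathbb R$.

For $0<\delta\le1/2$, let $\Phi_\delta$ be the set of maps $\phi=\mathrm{id}+u$ with $u\in C^1(\mathbb T,\mathbb R^d)$ and

$$\|u\|_{C^1}:=\max(\|u\|_\infty,\|Du\|_\infty)\le\delta,$$

where $Du$ is measured in operator norm. These maps are diffeomorphisms. Both $\phi$ and $\phi^{-1}$ are $2$-Lipschitz, and their Jacobians lie in $[2^{-d},2^d]$. The set of small deformations of $s$ is

$$O_\delta(s)=\{s\circ\phi^{-1}:\ \phi\in\Phi_\delta\}.$$

For $A\subset\mathbb T$, put $v_s(A)=\inf_{c\in\mathbb R}\int_A(s-c)^2$. This quantity is nondecreasing in $A$. A *bandwidth* is a $1$-Lipschitz function $\rho:\mathbb T\to(0,1/2]$. For $\lambda>0$ define

$$\mathcal K(s,\lambda)=\inf_\rho\ \mathcal I(\rho),\qquad \mathcal I(\rho)=\int_{\mathbb T}\frac{v_s\big(B(x,\rho(x))\big)+\lambda}{\rho(x)^d}\,dx, \tag{2.2}$$

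and

$$\mathcal T(\alpha_n)=\Big\{s\in\mathbb L_2:\ \sup_n\alpha_n^{-1}\,\mathcal K(s,1/n)<\infty\Big\}.$$

The two terms in (2.2) play the roles of the squared bias and the variance of a local average. The integral of $\rho^{-d}$ is also the usual measure of the size of a graded mesh [Ruppert, 1995]. Note that $\mathcal K(s,\lambda)\ge\lambda$.

We use the following oracle inequality [Massart, 2007, Theorem 4.2]. It holds for white noise of level $n^{-1/2}$ in any separable Hilbert space.

**Theorem 2.1** (Birgé and Massart). *Let $(S_m)$ be a countable family of linear spaces of finite dimensions $D_m$. Let $x_m>0$ satisfy $\Sigma=\sum_me^{-x_m}<\infty$, and suppose that $\mathrm{pen}(m)\ge K(\sqrt{D_m}+\sqrt{2x_m})^2/n$ with $K>1$. Then the penalized least squares estimator exists almost surely, and its risk is at most*

$$C(K)\Big[\inf_m\big\{\mathrm{dist}^2(s,S_m)+\mathrm{pen}(m)\big\}+\frac{1+\Sigma}n\Big].$$

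A *dyadic partition* $m$ is obtained from $[0,1)^d$ by finitely many splittings of a cube into its $2^d$ children. If $m$ has $|m|$ cubes, its splitting tree has at most $2|m|$ vertices. Coding each vertex by one bit shows that at most $4^D$ partitions have $D$ cubes.

Let $S_m$ be the space of functions constant on each cube of $m$, and let $\hat s_m$ be the least squares estimator in $S_m$. The *penalized dyadic histogram* is

$$s_n^*=\hat s_{\hat m},\qquad \hat m=\arg\min_m\Big\{-\|\hat s_m\|^2+\frac{10|m|}n\Big\}. \tag{2.3}$$

Theorem 2.1 applies with $x_m=2|m|$ and $K=10/9$. For a cube $Q$ with centre $x_Q$ and side $\ell_Q$, write $Q^*=B(x_Q,7\ell_Q)$.

**Lemma 2.2.** *Let $s\in\mathbb L_2$ and $\lambda>0$.*

*(i) If $\phi$ and $\phi^{-1}$ are $L$-Lipschitz bijections of $\mathbb T$, then $\mathcal K(s\circ\phi^{-1},\lambda)\le L^{3d}\mathcal K(s,\lambda)$.*

*(ii) For each bandwidth $\rho$, some dyadic partition $m$ satisfies $\sum_{Q\in m}(v_s(Q^*)+\lambda)\le18^d\,\mathcal I(\rho)$.*

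*(iii) $\mathbb E_s\|s_n^*-s\|^2\le C(d)\,\mathcal K(s,1/n)$.*

**Proof:** (i) The function $\rho'=L^{-1}\rho\circ\phi^{-1}$ is a bandwidth. For $y=\phi(x)$ we have $B(y,\rho'(y))\subset\phi(B(x,\rho(x)))$. The numerator in (2.2), the denominator and the outer change of variables each cost a factor at most $L^d$.

(ii) Split a cube $Q$ whenever $8\ell_Q>\inf_Q\rho$. The unit cube is split, and the process ends because $\inf\rho>0$. On a final cube we have $8\ell_Q\le\rho\le18\ell_Q$, the upper bound holding because its parent was split. Hence $Q^*\subset B(x,\rho(x))$ for all $x\in Q$. Integrating over $Q$ and summing gives the claim.

(iii) Apply (ii) and Theorem 2.1, using $\mathrm{dist}^2(s,S_m)=\sum_{Q\in m}v_s(Q)$. □

## 3. Entropy of the deformations of a function

Let $H(\Theta,\varepsilon)$ be the logarithm of the least number of closed $\mathbb L_2$ balls of radius $\varepsilon$ that cover $\Theta$. In this section, all constants depend only on $d$ and $\delta$.

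**Theorem 3.1.** *For $0<\delta\le1/2$ there are constants $c,C>0$ such that, for every $s\in\mathbb L_2$ and every $\lambda>0$,*

$$c\,\mathcal K(s,\lambda)\ \le\ \lambda+\inf_{\varepsilon>0}\big\{\varepsilon^2+\lambda H(O_\delta(s),\varepsilon)\big\}\ \le\ C\,\mathcal K(s,\lambda).$$

**Proof of the upper bound:** Fix a bandwidth $\rho$ and take $m$ from Lemma 2.2(ii). Label $\phi=\mathrm{id}+u\in\Phi_\delta$ by the coordinatewise integer parts of $u(x_Q)/\ell_Q$, for all cubes $Q$ in the splitting tree of $m$. There are at most $2^d$ possibilities at the root. Since $u$ is $1/2$-Lipschitz, there are at most $4^d$ possibilities at any other cube once the value at its parent is known. So there are at most $4^{2d|m|}$ labels.

If $\phi$ and $\phi'$ have the same label, then $|\phi-\phi'|\le2\ell_Q$ on each $Q\in m$. Thus $\psi=\phi'^{-1}\circ\phi$ maps $Q$ into $Q^*$, and

$$\|s\circ\phi^{-1}-s\circ\phi'^{-1}\|^2\le2^d\sum_{Q\in m}\int_Q(s-s\circ\psi)^2\le2^{d+1}(1+4^d)\sum_{Q\in m}v_s(Q^*).$$

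Keep one deformation for each label, apply Lemma 2.2(ii), and take the infimum over $\rho$. □

For the lower bound, independent perturbations on disjoint balls are not enough. They count the features of $s$, but miss the information carried by the positions of clusters of features, of clusters of clusters, and so on. We shall move all these clusters at once. The derivative of the deformation stays small because each cluster is carried by a translation, and the stretching takes place in an empty shell around it.

**Proof of the lower bound:** Replacing $s$ by $s/\sqrt\lambda$, we may assume that $\lambda=1$. We construct a random element $s_\xi$ of $O_\delta(s)$ and a number $w\ge0$ such that

$$\sup_{g\in\mathbb L_2}\mathbb E\exp\big(-\|s_\xi-g\|^2\big)\le e^{-cw}, \tag{3.1}$$

$$\mathcal K(s,1)\le C(1+w). \tag{3.2}$$

This suffices. Indeed, if $N$ balls of radius $\varepsilon$ cover $O_\delta(s)$, summing (3.1) over their centres gives $e^{-\varepsilon^2}\le Ne^{-cw}$, that is, $cw\le\varepsilon^2+\log N$.

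Fix a smooth function $\chi$ on $\mathbb R^d$ that equals $1$ on $B(0,1/4)$ and has compact support in $B(0,1/2)$. Fix $\eta\le1/8$ such that $1/\eta$ is a positive integer and $\eta\sum_l|\partial_l\chi|\le\delta$ everywhere. Put $\Lambda=128/\eta$.

*Step 1: the centres.* The function $v_s(B(x,r))$ is continuous in $(x,r)$ and tends to $0$ with $r$, uniformly in $x$. Define

$$r(x)=\max\{r\le1/64:\ v_s(B(x,r))\le1\}.$$

This function is bounded away from zero, and it is $1$-Lipschitz by monotonicity of $v_s$. If $r\equiv1/64$, then $\mathcal K(s,1)\le C$ and we take $s_\xi=s$ and $w=0$.

Otherwise, choose successively $x_1,x_2,\dots$, where $x_i$ minimizes $r$ on the compact set

$$\{x:\ |x-x_j|\ge32\,r(x)\text{ for all }j<i\}.$$

Stop when this set is empty or the minimum equals $1/64$. The chosen points are uniformly separated, so they form a finite set $X$.

The radii $r_i=r(x_i)$ are nondecreasing, and $v_s(B(x_i,r_i))=1$. By construction and by the stopping rule,

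$$|x_i-x_j|\ge32\max(r_i,r_j)\quad(i\ne j),\qquad \mathrm{dist}(x,X)\le32\,r(x)\quad(x\in\mathbb T). \tag{3.3}$$

When $r(x)=1/64$, the second inequality holds because $\mathbb T$ has diameter $1/2$. Set $\Delta_1=1/2$, and $\Delta_i=\min_{j<i}|x_i-x_j|$ for $i>1$. Then $\Delta_i\ge32r_i$.

*Step 2: a forest of balls.* We define two kinds of *nodes* $\nu$. Each has a centre $x_\nu\in X$, a scale $h_\nu$ and a core $A_\nu$.

- For every $i$ there is an *atom*, with centre $x_i$, scale $8r_i$ and core $B(x_i,r_i)$.
- Let $h$ be an integer power of $\Lambda$ with $4\Lambda r_i\le h\le\Delta_i/4$, and suppose that no $x_j$ satisfies $h/\Lambda\le|x_j-x_i|<h$. Then there is a *shell*, with centre $x_i$, scale $h$ and core $B(x_i,2h/\Lambda)$.

Put

$$U_\nu=B(x_\nu,h_\nu/2),\qquad P_\nu=B(x_\nu,h_\nu/4),\qquad V_\nu=v_s(A_\nu).$$

Then $A_\nu\subset P_\nu\subset U_\nu$. Also $V_\nu\ge1$, with equality for atoms. Write $\nu'\prec\nu$ if $\nu$ is a shell and $U_{\nu'}\subset A_\nu$.

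We claim that two distinct nodes $\nu,\nu'$ either are comparable or have disjoint balls $U_\nu,U_{\nu'}$. Nodes with the same centre are comparable, by the choice of scales. Suppose that $\nu$ has centre $x_i$ and $\nu'$ has centre $x_j$ with $i<j$, and let $D=|x_i-x_j|$. Since $h_{\nu'}\le\Delta_j/4$, we have $U_{\nu'}\subset B(x_j,D/8)$. There are two cases.

- If $D\ge h_\nu$, the two balls are disjoint. By (3.3), this always happens when $\nu$ is an atom.
- If $D<h_\nu$, then $\nu$ is a shell, so $D<h_\nu/\Lambda$ and $\nu'\prec\nu$.

The nodes therefore form a finite forest whose leaves are the atoms. The children of a node have disjoint balls $U$, and so do the roots. The argument also shows that the index of the centre cannot decrease along a descending path.

*Step 3: the random deformation.* We attach to each node a vector $a_\nu$ with $|a_\nu|\le\eta h_\nu$. For a shell, take $a_\nu=(\eta h_\nu,0,\dots,0)$. For an atom with core $A=B(x_i,r_i)$, note that

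$$1=v_s(A)=\frac1{2|A|}\int_{|z|<2r_i}\ \int_{A\cap(A+z)}\big(s(x)-s(x-z)\big)^2dx\,dz.$$

For some $z$ the inner integral is at least $2^{-d}$. Take $a_\nu=\eta z$ and cut the translation by $z$ into $1/\eta$ equal steps. Convexity of $A$ and the triangle inequality give

$$\int_{A_\nu}\big(s(x)-s(x-a_\nu)\big)^2dx\ge c_0:=2^{-d}\eta^2. \tag{3.4}$$

Let the $\xi_\nu$ be independent and uniform on $\{0,1\}$, and put

$$u_\xi(x)=\sum_\nu\xi_\nu\,a_\nu\,\chi\Big(\frac{x-x_\nu}{h_\nu}\Big),\qquad s_\xi=s\circ(\mathrm{id}+u_\xi)^{-1}.$$

The derivative of the term indexed by $\nu$ has norm at most $\delta$ and vanishes outside $U_\nu\setminus P_\nu$. These sets are pairwise disjoint by Step 2, so $\|Du_\xi\|_\infty\le\delta$. Since $u_\xi$ vanishes on the boundary of $U_\nu$ when $\nu$ is a root, we also have $\|u_\xi\|_\infty\le\delta$. Hence $s_\xi\in O_\delta(s)$.

Define, from the leaves upwards,

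$$w_\nu=1\ \text{ for an atom},\qquad w_\nu=\min\Big(V_\nu,\ 1+\sum_{\nu'\text{ child of }\nu}w_{\nu'}\Big)\ \text{ for a shell}. \tag{3.5}$$

Let $w$ be the sum of $w_\nu$ over the roots.

*Step 4: proof of (3.1).* Let $s_\xi^\nu$ be defined like $s_\xi$, keeping only the terms of $\nu$ and of its descendants. The corresponding diffeomorphism is the identity outside $U_\nu$, so it maps $U_\nu$ onto itself. Put

$$Z_\nu=\sup_g\ \mathbb E\exp\Big(-\int_{U_\nu}(s_\xi^\nu-g)^2\Big).$$

For a root $\nu$ we have $s_\xi=s_\xi^\nu$ on $U_\nu$. Different roots have disjoint balls and involve independent variables. It is therefore enough to prove that $Z_\nu\le e^{-cw_\nu}$ for every node.

For an atom, $s_\xi^\nu$ coincides on $A_\nu$ with $s$ or with $s(\cdot-a_\nu)$. By (3.4), any $g$ is at squared distance at least $c_0/4$ from one of these. Thus

$$Z_\nu\le\tfrac12\big(1+e^{-c_0/4}\big)=:e^{-c_1},\qquad c_1>0.$$

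Now let $\nu$ be a shell of scale $h$. Let $\sigma_\xi$ be defined like $s_\xi$, keeping only the strict descendants of $\nu$. It equals $s_\xi^{\nu'}$ on $U_{\nu'}$ for each child $\nu'$, and it equals $s$ outside $A_\nu$. The term of $\nu$ is constant on $P_\nu$, so

$$s_\xi^\nu(y+\xi_\nu a_\nu)=\sigma_\xi(y),\qquad y\in P_\nu. \tag{3.6}$$

Condition on $\xi_\nu$ and restrict the integral to the translated balls $U_{\nu'}+\xi_\nu a_\nu$ of the children. By independence, the conditional expectation of $\exp(-\int_{U_\nu}(s_\xi^\nu-g)^2)$ is at most

$$\Pi_\nu=\prod_{\nu'\text{ child of }\nu}Z_{\nu'}.$$

In particular, by induction, $Z_\nu\le e^{-c_1}$ for every node.

Next we compare the two values of $\xi_\nu$ on the core. The diffeomorphism defining $\sigma_\xi$ maps $A_\nu$ onto itself with Jacobian at least $2^{-d}$. So (3.6) gives

$$v_{s_\xi^\nu}(A_\nu)\ge2^{-d}V_\nu\qquad\text{if }\xi_\nu=0.$$

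The ball $A_\nu-a_\nu$ lies in $P_\nu\setminus A_\nu$. Since $\nu$ is a shell, the centre of this ball is at distance at least $\eta h/2$ from $X$. By (3.3), $r(x_\nu-a_\nu)\ge\eta h/64=2h/\Lambda$. Using (3.6) again,

$$v_{s_\xi^\nu}(A_\nu)=v_s(A_\nu-a_\nu)\le1\qquad\text{if }\xi_\nu=1.$$

Both bounds hold whatever the other variables are.

The map $f\mapsto v_f(A_\nu)^{1/2}$ is a seminorm bounded by the norm of $\mathbb L_2(A_\nu)$. Compare $v_g(A_\nu)^{1/2}$ with the midpoint of $1$ and $(2^{-d}V_\nu)^{1/2}$. For one value of $\xi_\nu$, determined by $g$, we obtain

$$\int_{A_\nu}(s_\xi^\nu-g)^2\ge\tfrac14\big((2^{-d}V_\nu)^{1/2}-1\big)_+^2\ge c_2V_\nu-1,\qquad c_2=2^{-d-3}.$$

Using the bound $\Pi_\nu$ for the other value gives

$$Z_\nu\le\tfrac12\Pi_\nu+\tfrac12e^{1-c_2V_\nu}. \tag{3.7}$$

Choose $0<c<\min(c_1,c_2)$ so small that $e^c+e^{1-(c_2-c)c_1/c}\le2$. We prove $Z_\nu\le e^{-cw_\nu}$ by induction. If $cw_\nu\le c_1$, which includes all atoms, it follows from $Z_\nu\le e^{-c_1}$. Otherwise $w_\nu>c_1/c$, and (3.5), (3.7) and the induction hypothesis give

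$$Z_\nu\le\tfrac12\big(e^c+e^{1-(c_2-c)w_\nu}\big)e^{-cw_\nu}\le e^{-cw_\nu}.$$

This proves (3.1).

*Step 5: a bandwidth.* Descend from the roots, and stop at each node where $w_\nu=V_\nu$. Call these nodes *terminal*, and let $\mathcal S$ be the set of their strict ancestors.

Distinct terminal nodes are incomparable, so they have distinct centres. Write these centres as $x_i$, $i\in I$, the corresponding cores as $B(x_i,b_i)$, and their values $V_\nu$ as $V_i$. Then $r_i\le b_i\le\Delta_i$, and by (3.5),

$$w=|\mathcal S|+\sum_{i\in I}V_i\ \ge\ |\mathcal S|+|I|. \tag{3.8}$$

The atom at $x_j$ equals or descends from exactly one terminal node. Let $\pi(j)\in I$ be the index of its centre. We have $\pi(j)\le j$, and $\pi(i)=i$ for $i\in I$. For $i\in I$ and any $j$,

$$|x_j-x_i|\le b_i/2\ \text{ if }\pi(j)=i,\qquad |x_j-x_i|\ge32\,b_i\ \text{ if }\pi(j)\ne i. \tag{3.9}$$

For a terminal atom this is (3.3). For a terminal shell of scale $h$, the atoms below it are exactly those centred at distance less than $h/\Lambda=b_i/2$ from $x_i$, and all other centres are at distance at least $h$.

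If $i\in I$ and $l=\pi(j)\ne i$, then (3.9) gives $|x_j-x_l|\le|x_i-x_l|/64$. Hence

$$\tfrac12|x_i-x_j|\le|x_i-x_l|\le2|x_i-x_j|. \tag{3.10}$$

Define

$$\bar\rho(x)=\min\Big(\frac12,\ \min_{i\in I}\big(b_i+|x-x_i|\big)\Big),\qquad\rho=\bar\rho/256.$$

Then $\rho$ is a bandwidth. We bound $v_s(B(x,\rho(x)))$ in two cases.

Suppose first that $|x-x_i|\le3b_i/4$ for some $i\in I$. By (3.9), $b_i\le\bar\rho(x)\le2b_i$, so $B(x,\rho(x))\subset B(x_i,b_i)$. The integral of $v_s(B(x,\rho(x)))\rho(x)^{-d}$ over these points is at most $512^dV_i$.

Suppose next that $|x-x_i|>3b_i/4$ for all $i\in I$. For every $j$, with $l=\pi(j)$,

$$|x-x_j|\ge|x-x_l|-b_l/2\ge|x-x_l|/3\ge\bar\rho(x)/7.$$

By (3.3), $r(x)\ge\bar\rho(x)/224\ge\rho(x)$, so $v_s(B(x,\rho(x)))\le1$.

Together the two cases give

$$\mathcal K(s,1)\le512^d\sum_{i\in I}V_i+2\cdot256^d\int_{\mathbb T}\bar\rho^{\,-d}. \tag{3.11}$$

*Step 6: proof of (3.2).* Build $\bar\rho$ from the constant $1/2$ by inserting the indices of $I$ in increasing order. Just before $i$ is inserted, the current function is at most $3\Delta_i$ at $x_i$. This is clear for $i=1$. For $i>1$, take $j<i$ with $|x_i-x_j|=\Delta_i$. The index $l=\pi(j)<i$ has already been inserted, and $b_l+|x_i-x_l|\le3\Delta_i$ by (3.9) and (3.10).

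The current function is $1$-Lipschitz. So the insertion increases the integral of its $(-d)$-th power by at most

$$\int_{\mathbb R^d}\Big[(b_i+|z|)^{-d}-(3\Delta_i+|z|)^{-d}\Big]dz=d\,2^d\log\frac{3\Delta_i}{b_i}.$$

Let $G$ be the set of pairs $(i,h)$ such that $i\in I$, $h$ is an integer power of $\Lambda$, and $4\Lambda b_i\le h\le\Delta_i/8$. Summing the last bound gives

$$\int_{\mathbb T}\bar\rho^{\,-d}\le C\big(1+|I|+|G|\big). \tag{3.12}$$

It remains to count $G$. The argument is of the kind used for well-separated pairs in [Callahan and Kosaraju, 1995].

A pair $(i,h)\in G$ that defines a shell lies strictly above the terminal node at $x_i$. There are at most $|\mathcal S|$ such pairs. Call the other pairs *occupied*. For an occupied pair, some $x_j$ satisfies $h/\Lambda\le|x_j-x_i|<h$. Then $l=\pi(j)\ne i$ by (3.9), and (3.10) gives

$$h/(2\Lambda)\le|x_l-x_i|\le2h.$$

Let $N(t)$ be the least number of parts in a partition of $\{x_i:i\in I\}$ into sets of diameter at most $t$. Fix $h$ and take an optimal partition for $t=h/\Lambda^2$. For an occupied pair $(i,h)$, the points $x_i$ and $x_l$ lie in two different parts, both contained in $B(x_i,3h)$. These balls are disjoint for different $i$, because $|x_i-x_{i'}|\ge\Delta_{i'}\ge8h$ when $i<i'$.

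Merging the two parts for each such $i$ leaves a partition with diameters at most $\Lambda h$. So the number of occupied pairs of scale $h$ is at most

$$N(h/\Lambda^2)-N(\Lambda h).$$

The sum over all powers $h$ of $\Lambda$ telescopes and is at most $3|I|$. Therefore $|G|\le|\mathcal S|+3|I|$. With (3.8), (3.11) and (3.12), this proves (3.2) and the theorem. □

## 4. The largest invariant maxiset in the white noise model

For a bounded set $\Theta\subset\mathbb L_2$ and $k\ge1$, let

$$\mathcal R_k(\Theta)=\inf_{\tilde s}\ \sup_{f\in\Theta}\ \mathbb E_f\|\tilde s-f\|^2$$

be the minimax risk in model (2.1) with $n=k$. Put $\mathcal R_0(\Theta)=(\mathrm{diam}\,\Theta)^2$. The sequence $(\mathcal R_k)_{k\ge0}$ is nonincreasing.

The next lemma is a form of the classical relation between risk and local entropy ([Birgé, 1983], [Yang and Barron, 1999]). Cumulative risks are related to entropy in [Haussler and Opper, 1997].

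**Lemma 4.1.** *If $\varepsilon^2>40\,\mathcal R_n(\Theta)$, then $H(\Theta,\varepsilon)\le1100\sum_{k=0}^{n-1}\mathcal R_k(\Theta)$.*

**Proof:** Consider the radii $\varepsilon_j=2^j\varepsilon$, $j\ge0$, that are smaller than $\mathrm{diam}\,\Theta$. Let $k_j$ be the first $k$ with $\mathcal R_k<\varepsilon_j^2/40$, so that $1\le k_j\le n$.

Take $M\ge2$ points of $\Theta$ in a ball of radius $2\varepsilon_j$, at mutual distances greater than $\varepsilon_j$. At sample size $k_j$, Markov's inequality provides a test between them with error probability at most $1/10$. Their Kullback–Leibler divergences are at most $8k_j\varepsilon_j^2$. The binary entropy of $1/10$ is less than $\frac12\log2$, so Fano's inequality gives

$$0.4\log M\le8k_j\varepsilon_j^2.$$

Thus the intersection of $\Theta$ with a ball of radius $2\varepsilon_j$ is covered by at most $\exp(20k_j\varepsilon_j^2)$ balls of radius $\varepsilon_j$. Iterating,

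$$H(\Theta,\varepsilon)\le20\sum_jk_j\varepsilon_j^2\le20\sum_{k=0}^{n-1}\ \sum_{j:\ \varepsilon_j^2\le40\mathcal R_k}\varepsilon_j^2\le1100\sum_{k=0}^{n-1}\mathcal R_k.\qquad\square$$

**Theorem 4.2.** *Let $0<\delta\le1/2$. For every $s\in\mathbb L_2$ and every $n\ge1$,*

$$\sup_{f\in O_\delta(s)}\mathbb E_f\|s_n^*-f\|^2\ \le\ C(d)\,\mathcal K(s,1/n)\ \le\ \frac{C(d,\delta)}n\Big(1+\sum_{k=0}^{n-1}\mathcal R_k\big(O_\delta(s)\big)\Big).$$

**Proof:** The first inequality follows from Lemma 2.2(i) and (iii). For the second, apply Theorem 3.1 with $\lambda=1/n$ and Lemma 4.1, and let $\varepsilon^2$ decrease to $40\mathcal R_n$. Finally use $\mathcal R_n\le n^{-1}\sum_{k<n}\mathcal R_k$. □

**Remark:** The average can be removed when $\mathcal K(s,1/n)\asymp n^{-\beta}$ with $0<\beta<1$. The first inequality then gives $\mathcal R_k\le Ck^{-\beta}$. The second, at sample size $Ln$, gives $c(Ln)^{1-\beta}\le C'n^{1-\beta}+Ln\mathcal R_n$. A large fixed integer $L$ yields $\mathcal R_n(O_\delta(s))\asymp n^{-\beta}$. For such a function, knowing it up to a small deformation does not improve the rate.

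We now come to the main result. No uniformity over the deformations is assumed in (c).

**Theorem 4.3.** *Let $(\alpha_n)$ be admissible. For $s\in\mathbb L_2$, the following are equivalent.*

*(a) $s\in\mathcal T(\alpha_n)$.*

*(b) $s\circ\phi\in MS(s^*,\alpha_n)$ for every bi-Lipschitz bijection $\phi$ of $\mathbb T$.*

*(c) There are $\delta\in(0,1/2]$ and a procedure $\tilde s$, which may depend on $s$, such that $O_\delta(s)\subset MS(\tilde s,\alpha_n)$.*

*Consequently, every procedure $\tilde s$ satisfies*

$$MS^\circ(\tilde s,\alpha_n)\ \subset\ MS^\circ(s^*,\alpha_n)=\mathcal T(\alpha_n).$$

**Proof:** Lemma 2.2 shows that (a) implies (b), and (b) clearly implies (c). Assume (c).

The map $u\mapsto s\circ(\mathrm{id}+u)^{-1}$ is continuous from the open ball $\mathcal U=\{\|u\|_{C^1}<\delta\}$ into $\mathbb L_2$. This is clear for continuous $s$, and extends by density because the Jacobians are bounded.

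The law of the observation depends continuously on $f\in\mathbb L_2$ in total variation. So $f\mapsto\mathbb E_f\min(M,\|\tilde s_n-f\|^2)$ is continuous for each $M$, and the risk is lower semicontinuous.

For each integer $R$, the set of $u\in\mathcal U$ such that the risk at $s\circ(\mathrm{id}+u)^{-1}$ is at most $R\alpha_n$ for all $n$ is therefore closed in $\mathcal U$. These sets cover $\mathcal U$. By Baire's theorem, one of them contains a ball $\{\|u-u_0\|_{C^1}\le2\delta'\}$ with $0<\delta'\le1/2$.

Put $\phi_0=\mathrm{id}+u_0$ and $s_0=s\circ\phi_0^{-1}$. For $\phi=\mathrm{id}+u\in\Phi_{\delta'}$,

$$\phi\circ\phi_0=\mathrm{id}+u_0+u\circ\phi_0,\qquad\|u\circ\phi_0\|_{C^1}\le2\delta'.$$

Since $s_0\circ\phi^{-1}=s\circ(\phi\circ\phi_0)^{-1}$, we get $\mathcal R_k(O_{\delta'}(s_0))\le R\alpha_k$ for all $k\ge1$. Admissibility implies that $n\alpha_n$ is bounded away from zero, so Theorem 4.2 gives $\mathcal K(s_0,1/n)=O(\alpha_n)$. By Lemma 2.2(i), $s\in\mathcal T(\alpha_n)$. □

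The same estimator is also adaptive over all invariant norm balls.

**Corollary 4.4.** *Let $\mathcal B$ be a normed space continuously embedded in $\mathbb L_2$. Suppose that, for some $\delta$ and $A$, we have $\|s\circ\phi^{-1}\|_{\mathcal B}\le A\|s\|_{\mathcal B}$ for all $s\in\mathcal B$ and $\phi\in\Phi_\delta$. If some procedure attains an admissible rate uniformly on the unit ball $\Theta$ of $\mathcal B$, then so does $s^*$.*

**Proof:** We may take $A$ to be a positive integer. For $s\in\Theta$ we have $O_\delta(s)\subset A\Theta$. By scaling, $\mathcal R_k(A\Theta)=A^2\mathcal R_{A^2k}(\Theta)\le A^2\mathcal R_k(\Theta)$. Now apply Theorem 4.2. □

For instance, when $d=1$ and $p\ge1$, the Besov spaces $\mathcal B^\gamma_{p,\infty}$ with $(1/p-1/2)_+<\gamma<1$ are invariant and can be estimated at the rate $n^{-2\gamma/(2\gamma+1)}$. So they all lie in the corresponding set $\mathcal T$. The same holds for any invariant subset of the maxisets found at this rate in [Autin et al., preprint] and [Autin et al., 2010]. In any dimension, Corollary 4.4 applies to bounded functions of bounded variation, without any calculation of their minimax rate.

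Invariance does limit the benefit of high smoothness. If $s$ is $C^1$ and not constant, then $v_s(B(x,r))\ge c\,r^{d+2}$ for all $r\le1/2$ and all $x$ in some open set. Hence $\mathcal K(s,1/n)\ge c'n^{-2/(2+d)}$. One may hope to avoid this limit by using smoother changes of variables, but then the largest maxiset disappears.

**Theorem 4.5.** *Let $\kappa>1$, $0<\gamma\le\kappa$ and $\alpha_n=n^{-2\gamma/(2\gamma+d)}$. Consider the sets that are invariant under diffeomorphisms of Hölder class $C^\kappa$ and are contained in some maxiset at the rate $\alpha_n$. No maxiset at this rate contains all of them.*

**Proof:** Let $a=\gamma/\kappa$, so that $a\le1$ and $a<\gamma$. Let $\mathcal H^a$ be the Banach space of $a$-Hölder functions on $\mathbb T$, and fix $s\in\mathcal H^a$.

Consider the diffeomorphisms having a lift to $[0,1]^d$ of $C^\kappa$ norm at most $R$. Their entropy in supremum norm is $O(\varepsilon^{-d/\kappa})$ [Kolmogorov and Tikhomirov, 1959]. The corresponding functions $s\circ\phi$ therefore have a $2^{-j}$-net $\mathcal N_{R,j}$ in $\mathbb L_2$ with

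$$\log|\mathcal N_{R,j}|\le C_{R,s}\,2^{jd/\gamma}.$$

Apply Theorem 2.1 to the lines spanned by the points of these nets, for integers $R,j\ge1$, with weights $\log|\mathcal N_{R,j}|+R+j$. Optimizing over $j$ shows that the resulting procedure has risk $O(\alpha_n)$ at every $s\circ\phi$. So the orbit of each $s\in\mathcal H^a$ is one of the sets in the statement.

A maxiset containing all these sets would contain $\mathcal H^a$. By Baire's theorem, as in the proof of Theorem 4.3, the rate $\alpha_n$ would then hold uniformly on some ball of $\mathcal H^a$. This contradicts the classical minimax rate $n^{-2a/(2a+d)}$ on Hölder balls, since $a<\gamma$. □

**Remark:** Our lower bounds use the model only through the value $n\|f-g\|^2/2$ of the Kullback–Leibler divergence and the monotonicity of $\mathcal R_k$. So the second inequality of Theorem 4.2, and the implication from (c) to (a) in Theorem 4.3, also hold in regression with independent uniform design points and standard Gaussian errors.

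## 5. Design-free maxisets in the regression model

In dimension one we can go further and ask for a maxiset that does not depend on the design at all. We observe

$$Y_i=s(t_i)+z_i,\qquad0\le t_1\le\dots\le t_n\le1, \tag{5.1}$$

with independent standard Gaussian errors $z_i$. Design points may be repeated.

A procedure $\tilde\theta$ is *ordinal* if it estimates $(s(t_i))_{i\le n}$ from the ordered list $(Y_1,\dots,Y_n)$ alone. This amounts to replacing the design points by their ranks, in the spirit of the warped bases of [Kerkyacharian and Picard, 2004]. Its *design-free maxiset* is

$$MS^{\mathrm{df}}(\tilde\theta,\alpha_n)=\Big\{s\text{ bounded}:\ \sup_n\ \sup_{t_1\le\dots\le t_n}\ \frac1{n\alpha_n}\sum_{i=1}^n\mathbb E\big(\tilde\theta_i-s(t_i)\big)^2<\infty\Big\}.$$

Let $J_s(\tau)$ be the supremum of the integers $k$ for which there are points $a_1<b_1\le a_2<b_2\le\dots\le a_k<b_k$ with $|s(b_l)-s(a_l)|>\tau$ for all $l$. The bounded functions of weak $p$-variation, familiar from martingale theory [Pisier and Xu, 1988], form the space

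$$\mathcal V_p=\Big\{s\text{ bounded}:\ \sup_{\tau>0}\tau^pJ_s(\tau)<\infty\Big\}.$$

Associate with a dyadic interval $Q$ the block of indices $\{i:(i-1)/n\in Q\}$. Let $\theta^*$ be the ordinal version of (2.3). It minimizes $n^{-1}\sum_i(Y_i-\theta_i)^2+10|m|/n$ over dyadic partitions $m$ and vectors $\theta$ constant on their blocks.

**Theorem 5.1.** *Let $0<p<\infty$ and $\alpha_n=n^{-2/(2+p)}$. Every ordinal procedure $\tilde\theta$ satisfies*

$$MS^{\mathrm{df}}(\tilde\theta,\alpha_n)\ \subset\ MS^{\mathrm{df}}(\theta^*,\alpha_n)=\mathcal V_p.$$

**Proof:** Suppose first that $J_s(\tau)\le V\tau^{-p}$ for all $\tau>0$, and fix a design. Put $\tau=n^{-1/(2+p)}$ and choose $j_0$ with $\tau^{-p}\le2^{j_0}<2\tau^{-p}$.

Split all dyadic intervals of depth less than $j_0$. At depth $j\ge j_0$, split an interval if the oscillation of $s$ over the design points of its block exceeds $\tau_j=\tau2^{(j-j_0)/4}$. The process ends, since deep blocks contain at most one index. At most $J_s(\tau_j)$ intervals are split at depth $j\ge j_0$, so the final partition satisfies

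$$|m|\le C_p(1+V)\tau^{-p}.$$

A block of depth $j$ with at least two indices has at most $2n2^{-j}$ of them. Each final block therefore contributes at most $2^{1-j}\tau_j^2\le2^{1-j_0}\tau^2$ to the squared approximation error in empirical norm. This error and the penalty are both $O(\tau^2)$, uniformly in the design. Theorem 2.1, applied in $\mathbb R^n$, gives $s\in MS^{\mathrm{df}}(\theta^*,\alpha_n)$.

Conversely, let $s$ be bounded with oscillation $\omega$, and suppose that an ordinal procedure has risk at most $R\alpha_n$ for all $n$ and all designs. Let $0<\tau\le1$, and take $k\ge1$ ordered pairs $(a_l,b_l)$ with $g_l=|s(b_l)-s(a_l)|>\tau$. Put $q=\lceil\tau^{-2}\rceil$ and $n=kq$.

Divide the indices into $k$ consecutive groups of size $q$. In group $l$, either place all points at $a_l$, or place the last $\lceil g_l^{-2}\rceil$ points at $b_l$ and the others at $a_l$. The two mean vectors of this group are at squared Euclidean distance between $1$ and $1+\omega^2$.

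Choose among these $2^k$ designs uniformly at random. An ordinal procedure does not see the choice. By the two-point testing bound in each group, its average risk is at least $c(\omega)k/n=c(\omega)/q$. Hence

$$c(\omega)/q\le R\,(kq)^{-2/(2+p)},$$

so $k\le Cq^{p/2}\le C'\tau^{-p}$. Since $J_s$ is nonincreasing and vanishes beyond $\omega$, we conclude that $s\in\mathcal V_p$. □

## 6. Conclusion

In the white noise model with $\mathbb L_2$ loss and an admissible rate, the search for larger maxisets has an end once they are required to be invariant under $C^1$ changes of variables. Model selection among dyadic partitions, with a penalty proportional to the dimension, reaches it. If another method attains the rate at a function outside $\mathcal T(\alpha_n)$, then there are arbitrarily small $C^1$ deformations of that function at which it fails. This applies to every basis, warped or not, and to methods that use no basis. In one-dimensional regression the same estimator, applied to the ranks, has the largest design-free maxiset among ordinal procedures at the rates $n^{-\beta}$, $0<\beta<1$.

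Theorem 4.2 compares the estimator with an average of oracle risks. For a general $s$, we have not determined the order of $\mathcal R_n(O_\delta(s))$ at a single $n$. We have also not treated losses other than $\mathbb L_2$.

## References

[Amit et al., 1991] Amit, Y., Grenander, U., and Piccioni, M. (1991). Structural image restoration through deformable templates. *J. Amer. Statist. Assoc.*, 86:376–387.

[Autin, 2008] Autin, F. (2008). On the performances of a new thresholding procedure using tree structure. *Electron. J. Stat.*, 2:412–431.

[Autin et al., 2006] Autin, F., Picard, D., and Rivoirard, V. (2006). Large variance Gaussian priors in Bayesian nonparametric estimation: a maxiset approach. *Math. Methods Statist.*, 15:349–373.

[Autin et al., 2010] Autin, F., Le Pennec, E., Loubes, J.-M., and Rivoirard, V. (2010). Maxisets for model selection. *Constr. Approx.*, 31:195–229. arXiv:0802.4192.

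[Autin et al., 2011] Autin, F., Freyermuth, J.-M., and von Sachs, R. (2011). Ideal denoising within a family of tree-structured wavelet estimators. *Electron. J. Stat.*, 5:829–855.

[Autin et al., preprint] Autin, F., Loubes, J.-M., and Rivoirard, V. Maxisets for model selection estimators. Preprint.

[Birgé, 1983] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65:181–237.

[Birgé and Massart, 2001] Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.*, 3:203–268.

[Birman and Solomyak, 1967] Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 73:331–355.

[Cai and Low, 2015] Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statist. Sinica*, 25:423–456.

[Callahan and Kosaraju, 1995] Callahan, P. B. and Kosaraju, S. R. (1995). A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *J. ACM*, 42:67–90.

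[Cohen et al., 2001a] Cohen, A., Dahmen, W., Daubechies, I., and DeVore, R. (2001). Tree approximation and optimal encoding. *Appl. Comput. Harmon. Anal.*, 11:192–226.

[Cohen et al., 2001b] Cohen, A., DeVore, R., Kerkyacharian, G., and Picard, D. (2001). Maximal spaces with given rate of convergence for thresholding algorithms. *Appl. Comput. Harmon. Anal.*, 11:167–191.

[Donoho, 1997] Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Ann. Statist.*, 25:1870–1911.

[Engel, 1994] Engel, J. (1994). A simple wavelet approach to nonparametric regression from recursive partitioning schemes. *J. Multivariate Anal.*, 49:242–254.

[Haussler and Opper, 1997] Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 25:2451–2492.

[Kerkyacharian and Picard, 2002] Kerkyacharian, G. and Picard, D. (2002). Minimax or maxisets? *Bernoulli*, 8:219–253.

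[Kerkyacharian and Picard, 2004] Kerkyacharian, G. and Picard, D. (2004). Regression in random design and warped wavelets. *Bernoulli*, 10:1053–1105.

[Kolmogorov and Tikhomirov, 1959] Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14(2):3–86.

[Lepski et al., 1997] Lepski, O. V., Mammen, E., and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.*, 25:929–947.

[Massart, 2007] Massart, P. (2007). *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896. Springer, Berlin.

[Orlitsky and Suresh, 2015] Orlitsky, A. and Suresh, A. T. (2015). Competitive distribution estimation: why is Good–Turing good. In *Advances in Neural Information Processing Systems 28*.

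[Pisier and Xu, 1988] Pisier, G. and Xu, Q. (1988). The strong $p$-variation of martingales and orthogonal series. *Probab. Theory Related Fields*, 77:497–514.

[Ruppert, 1995] Ruppert, J. (1995). A Delaunay refinement algorithm for quality 2-dimensional mesh generation. *J. Algorithms*, 18:548–585.

[Yang and Barron, 1999] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27:1564–1599.
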